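# Event-triggered Consensus at a Prescribed Rate: An Always Feasible Resilient Co-design and Sharp Asymptotic Sampling Limits for Static Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*— The paper strengthens the co-design theorem of Amini, Zeinali, Asif and Mohammadi for event-triggered consensus under gain uncertainty. The agents are identical, linear and controllable. The graph is undirected, possibly time-varying, with nonzero Laplacian eigenvalues in $[a,b]$. For every rate $\zeta$ and uncertainty level $\delta$, a quasiconvex program independent of the network size is feasible. A feasible value $\kappa$ yields a static gain and an asynchronous triggering rule with inter-event times of at least $2/(\kappa[(1+\sqrt{b/a})^2+2])$. As $b\delta\to0$, the optimal value tends to an explicit invariant $\kappa_*$ of the agent dynamics and the rate. The resulting constant is sharp: as $b/a\to\infty$, the longest sampling period with which any static gain attains the rate on all such time-varying graphs is $(2+o(1))a/(b\kappa_*)$. For fixed graphs and bounded gains, matching limits are proved for single-input agents with no mode decaying faster than $\zeta$.**

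## I. Introduction

Event-triggered consensus saves communication by letting each agent decide when to broadcast [2]. In [1, Theorem 1], the control gain and the triggering threshold are computed together from linear matrix inequalities (LMIs) of fixed size, for a desired exponential rate and a given level of gain uncertainty. That theorem and later work leave three questions open.

The first is *feasibility*. The result of [1] is conditional, and its threshold and tolerated uncertainty shrink with the number of agents. Adaptive protocols [4] avoid spectral information, but do not treat a prescribed rate together with gain uncertainty.

The second is the *inter-event time*. Positive lower bounds are known for single integrators [5], for integral-type rules with linear agents [6], and for distributed observers [7]. These are sufficient bounds, with no claim that another gain could not do better.

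The third is *optimality*. The program in [1] optimizes a surrogate objective, and the recent performance-constrained design [8] tunes a sufficient condition. The closest exact result we know is due to You and Xie [9]. Synchronous, single-input, discrete-time agents with no stable mode can reach consensus exactly when the product of the moduli of their eigenvalues is below $(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$. We know of no counterpart for multi-input agents that is attained by an asynchronous, resilient, event-triggered design.

We keep the agents and the control law of [1], and make three contributions.

(i) We give a co-design that is feasible for every rate and uncertainty level, allows time-varying undirected graphs, and guarantees an explicit inter-event time (Theorem 1).

(ii) We compute its optimal value for vanishing uncertainty in closed form. On fixed graphs with large $b/a$, a small fixed relative uncertainty costs only a small fraction of the inter-event time (Theorem 2).

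(iii) We prove that the leading constant cannot be improved by any static gain under periodic sampling on time-varying graphs. For a class of agents, bounded gains and bounded overshoot, it cannot be improved by any transmission rule with a short maximal silence (Theorem 3).

Several ingredients are borrowed. The open-loop predictor is that of [3], and Riccati-type consensus gains are classical [10]. Dynamic and integral rules originate in [11], [12]. Clock-dependent storage functions come from [13], and quadratic constraints with a cross term for sampling errors appear in [14].

## II. Preliminaries and Problem Statement

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\dagger$ the pseudo-inverse, and $\Pi_N=I-\mathbf 1\mathbf 1^T/N$. Consider the agents

$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,\quad 1\le i\le N,\tag{1}$$

with $(A,B)$ controllable. Agent $i$ broadcasts its state at times $0=t^i_0<t^i_1<\cdots$. On $[t^i_k,t^i_{k+1})$ let

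$$\hat x_i(t)=e^{A(t-t_k^i)}x_i(t_k^i),\qquad e_i=\hat x_i-x_i,\qquad X_i=\sum_j a_{ij}(\hat x_i-\hat x_j).\tag{2}$$

As in [1], the control law is

$$u_i=(K+\Delta_i(t))X_i.\tag{3}$$

The rule used in [1], with threshold $\phi_0$, is

$$t^i_{k+1}=\inf\{t>t_k^i:\ \|e_i\|\ge\phi_0\|X_i\|\}.\tag{4}$$

**Assumption 1.** Each $\Delta_i$ is measurable and $\|\Delta_i(t)\|\le\delta$.

**Assumption 2.** The weights $a_{ij}=a_{ji}\ge0$ are piecewise constant in time. For known $0<a\le b$, the Laplacian satisfies $a\Pi_N\preceq L(t)\preceq b\Pi_N$. Each agent knows its current weights and the last broadcast of each current neighbour.

The setting of [1] is a fixed graph with $a=\lambda_2$ and $b=\lambda_N$.

**Design Objectives:** Given $\zeta>0$ and $\delta\ge0$, we seek a gain and a local triggering rule that give consensus at rate $\zeta$ for all admissible $\Delta_i$. The guaranteed time between two broadcasts of an agent should be as long as possible.

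Write $\hat A=A+\zeta I$. We assume that $\hat A$ has an eigenvalue with positive real part, since otherwise every rate below $\zeta$ is reached without control. The answer will be expressed through

$$\kappa_*=\max_{\mathcal V}\ \frac{\operatorname{tr}(\hat A^T|_{\mathcal V})}{\dim(B^T\mathcal V)},\tag{5}$$

where $\mathcal V$ ranges over the nonzero $A^T$-invariant subspaces of $\mathbb R^n$. Controllability makes the denominator positive. The ratio takes finitely many values, and $\kappa_*>0$. Two special cases are

$$\kappa_*=\sum_j\max\{\operatorname{Re}\lambda_j(\hat A),0\}\ \text{ if } m=1,\qquad \kappa_*=\max_j\operatorname{Re}\lambda_j(\hat A)\ \text{ if }\operatorname{rank}B=n.$$

The first is the entropy familiar from networked stabilization [15].

## III. Problem Formulation

### A. Consensus to Stability

Let $x$ be the stacked state and $\xi=(\Pi_N\otimes I)x$.

**Definition 1.** Consensus holds *at rate $\zeta$ with overshoot $\eta$* if

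$$\|\xi(t)\|\le\eta e^{-\zeta t}\|\xi(0)\|,\qquad t\ge0.\tag{6}$$

For matrices $P\succ0$, $R\succeq I$ and scalars $c>0$, $0<\phi\le d$, $\nu\ge0$, put $C=R^{1/2}B^TP$ and

$$K=-cRB^TP,\qquad g(e,X)=\frac{(Ce-\phi CX)^T(Ce+dCX)}{d+\phi}+\nu\big(4b^2\|e\|^2-\|X\|^2\big).\tag{7}$$

The proposed rule is

$$t^i_{k+1}=\inf\Big\{t>t^i_k:\ \int_{t_k^i}^te^{2\zeta(s-t_k^i)}g(e_i(s),X_i(s))\,ds>0\Big\}.\tag{8}$$

It uses the same local signals as (4). The main difference is that the error is confined, on average, to the asymmetric sector $[-d,\phi]$. Its upper end is limited by the fastest network mode, while its lower end can be much wider.

We also allow an agent to broadcast *earlier* than (8) requires, at locally finitely many instants.

**Lemma 1.** Suppose that $\kappa>0$ and $\omega\ge1/(2c)$ satisfy

$$\hat A^TP+P\hat A\preceq2C^TC\preceq2\kappa P,\qquad 4b^2\nu I\preceq\omega\kappa P,\qquad\delta^2\le4c^2\omega\nu.\tag{9}$$

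Then (8) never requires a broadcast sooner than

$$\tau=\frac{2}{c\kappa\,(1/\phi+1/d+4\omega)}\tag{10}$$

after the agent's previous one. Solutions exist for all time, and

$$\int_0^Te^{2\zeta t}g(e_i,X_i)\,dt\le0\qquad\text{for all } i \text{ and } T\ge0.\tag{11}$$

In particular, every schedule with gaps at most $\tau$ satisfies (11).

*Proof.* Place the last broadcast at time $0$ and set

$$f=e^{\zeta t}\sqrt\kappa\,\|P^{1/2}e_i\|,\qquad\chi=e^{\zeta t}\|CX_i\|,\qquad\psi=e^{\zeta t}\|X_i\|.$$

We have $\dot e_i=Ae_i+BR^{1/2}(cCX_i-R^{-1/2}\Delta_iX_i)$ and $\|P^{1/2}BR^{1/2}\|^2\le\kappa$. Hence (9) gives, almost everywhere,

$$\frac{d}{dt}f^2\le2\kappa f(f+c\chi+\delta\psi),\qquad e^{2\zeta t}g\le\frac{f^2+(d-\phi)f\chi-\phi d\chi^2}{d+\phi}+\omega f^2-\nu\psi^2.$$

Fix $T<\tau$ and let $\beta(t)=\tau/(\tau-T+t)$. On $[0,T]$ we have $\beta\ge1$ and $\dot\beta=-\beta^2/\tau$. The function $U=(\beta-1)f^2/(2c\kappa)$ vanishes at $0$ and at $T$. Moreover,

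$$\begin{aligned}\dot U+e^{2\zeta t}g\le{}&-\frac{\beta^2f^2}{2c\kappa\tau}+\frac{f^2+(\beta(d+\phi)-2\phi)f\chi-\phi d\chi^2}{d+\phi}\\&+\Big[\Big(\omega+\frac{\beta-1}{c}\Big)f^2+\frac{(\beta-1)\delta}{c}f\psi-\nu\psi^2\Big].\end{aligned}$$

The maximum of the second term over $\chi$ is
$$\Big[\frac{\beta^2}{4}\Big(\frac1\phi+\frac1d\Big)-\frac{\beta-1}{d}\Big]f^2 .$$
Since $1/c\le2\omega$ and $\delta^2\le4c^2\omega\nu$, the last term is at most
$$\omega\,[1+2(\beta-1)+(\beta-1)^2]f^2=\omega\beta^2f^2.$$
By (10), $\dot U+e^{2\zeta t}g\le0$. Thus the integral in (8) is nonpositive for $T<\tau$, and by continuity for $T=\tau$.

Events therefore cannot accumulate, and the solution continues for all time. The integral in (8) stays nonpositive up to each broadcast. Summing over inter-event intervals gives (11). □

**Lemma 2.** Let $\sigma_1,\sigma_2\ge0$. Suppose that for each $\lambda\in[a,b]$ there is $P_\lambda\succ0$ such that

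$$2x^TP_\lambda\big(\hat Ax+B(KX+w)\big)\le\sigma_1g(e,X)+\sigma_2\big(\|w\|^2-\delta^2\|X\|^2\big)\tag{12}$$

for all $x,e\in\mathbb R^n$ and $w\in\mathbb R^m$, where $X=\lambda(x+e)$. Then (11) implies (6) on every fixed graph satisfying Assumption 2. If $P_\lambda=P$ for all $\lambda$, the same holds on time-varying graphs, with $\eta^2=\lambda_{\max}(P)/\lambda_{\min}(P)$.

*Proof.* Put $w_i=\Delta_iX_i$. Expand the stacked signals in an orthonormal eigenbasis of $L$ whose first vector is $\mathbf 1/\sqrt N$, and mark the coefficients by tildes. Then $\tilde X_1=0$ and $\tilde X_k=\lambda_k(\tilde x_k+\tilde e_k)$.

Let $V=\sum_{k\ge2}\tilde x_k^TP_{\lambda_k}\tilde x_k$ and sum (12) over $k\ge2$. The right side of (12) is nonnegative for $k=1$, because $g(e,0)\ge0$, so that term may be added. By orthogonality and Assumption 1,

$$\dot V+2\zeta V\le\sigma_1\sum_ig(e_i,X_i).$$

Now (11) gives $e^{2\zeta t}V(t)\le V(0)$. If $P_\lambda=P$, then $V=\xi^T(I\otimes P)\xi$ does not depend on the eigenbasis, and the calculation applies at each time. □

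### B. Parameter Design

We use the following consequence of the separation theorem [16]. If a linear space of symmetric matrices contains no positive definite matrix, then it is orthogonal to a nonzero positive semidefinite matrix.

**Theorem 1.** Let Assumptions 1 and 2 hold. Consider the minimization of $\kappa>0$ over $Q\succ0$ and $R\succeq I$ subject to

$$\begin{bmatrix}\hat AQ+Q\hat A^T-2BRB^T+BB^T&2b\delta Q\\2b\delta Q&-I\end{bmatrix}\preceq0,\qquad BRB^T\preceq\kappa Q,\qquad4b^2\delta^2Q\preceq\kappa I.\tag{13}$$

(i) The problem is feasible for every $\zeta$ and $\delta$.

(ii) For any feasible point, use (7) and (8) with

$$P=Q^{-1},\qquad\phi=\frac1b,\qquad d=\frac1{\sqrt{ab}},\qquad c=\frac1a+d,\qquad\nu=\frac{\delta^2}{2c}.\tag{14}$$

Then, for every $N$, consensus holds at rate $\zeta$ with $\eta^2=\lambda_{\max}(P)/\lambda_{\min}(P)$, with or without early broadcasts. The inter-event times generated by (8) are at least

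$$\tau=\frac{2}{\kappa\big[(1+\sqrt{b/a})^2+2\big]}.\tag{15}$$

(iii) The infimum of $\kappa$ is at least $\kappa_*$. It equals $\kappa_*$ when $\delta=0$, and tends to $\kappa_*$ as $b\delta\to0$.

*Proof.* (i) By controllability, the equation
$$\hat A^TP+P\hat A-PBB^TP+(4b^2\delta^2+1)I=0$$
has a solution $P\succ0$. Take $Q=P^{-1}$, $R=I$ and $\kappa$ large.

(ii) The first inequality in (13) is equivalent to

$$\hat A^TP+P\hat A\preceq2C^TC-PBB^TP-4b^2\delta^2I.\tag{16}$$

So (9) holds with $\omega=1/(2c)$. Since $c(1/\phi+1/d)=(1+\sqrt{b/a})^2$, Lemma 1 gives (15).

To verify (12), put $y=Cx$, $v=CX$ and $z=Ce$. Then $y=\mu v-z$ with $\mu=1/\lambda\in[\phi,1/a]$. Let

$$r_1=\frac{1/a-\phi}{2},\qquad r_2=\frac{d+\phi}{2},\qquad q=z+\frac{d-\phi}{2}v.$$

We have $r_1+r_2=c/2$ and $y-\frac c2v=\big(\mu-\frac{1/a+\phi}{2}\big)v-q$. The triangle and Cauchy–Schwarz inequalities give

$$\|y-\tfrac c2v\|^2\le(r_1\|v\|+\|q\|)^2\le\tfrac c2\big(r_1\|v\|^2+\|q\|^2/r_2\big).$$

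Subtracting $c^2\|v\|^2/4$, we obtain

$$\|y\|^2-cy^Tv\le\frac{c}{2r_2}\big(\|q\|^2-r_2^2\|v\|^2\big)=c\,\frac{(z-\phi v)^T(z+dv)}{d+\phi}.\tag{17}$$

Also, $2x^TPBw\le\|B^TPx\|^2+\|w\|^2$ and $\|X\|^2\le2b^2(\|x\|^2+\|e\|^2)$. By (16) and (17), the left side of (12) with $P_\lambda=P$ is at most

$$2(\|y\|^2-cy^Tv)+\delta^2(4b^2\|e\|^2-2\|X\|^2)+\|w\|^2\le2c\,g(e,X)+\|w\|^2-\delta^2\|X\|^2.$$

Lemma 2 completes this part.

(iii) Let the columns of $E$ be a basis of an $A^T$-invariant subspace $\mathcal V$, so that $E^T\hat A=A_1E^T$ for some $A_1$. For a feasible point put $Q_1=E^TQE$ and $M=E^TBRB^TE$. Then
$$A_1Q_1+Q_1A_1^T\preceq2M\preceq2\kappa Q_1.$$
Hence $\operatorname{tr}A_1\le\operatorname{tr}(Q_1^{-1}M)\le\kappa\operatorname{rank}M=\kappa\dim(B^T\mathcal V)$. This proves $\kappa\ge\kappa_*$.

Conversely, fix $\kappa>\kappa_*$. We claim that there are symmetric $Q,R$ with

$$\hat AQ+Q\hat A^T\prec2BRB^T,\qquad BRB^T\prec\kappa Q,\qquad R\succ0.\tag{18}$$

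Otherwise separation gives $Z,Y,Y'\succeq0$, not all zero, such that

$$\hat A^TZ+Z\hat A=\kappa Y,\qquad B^TYB=2B^TZB+Y'.$$

These equations force $Z\ne0$. If $Zx=0$, then $x^TYx=0$, so $Yx=0$ and $Z\hat Ax=0$. Thus $\ker Z$ is $A$-invariant, and $\mathcal V=\operatorname{range}Z$ is $A^T$-invariant.

Write $Z=EE^T$ with $E$ of full column rank, and $E^T\hat A=A_1E^T$. Then $\kappa Y=E(A_1+A_1^T)E^T$. So $A_1+A_1^T$ is positive semidefinite, and its quadratic form is at least $2\kappa\|\cdot\|^2$ on the range of $E^TB$. Taking the trace gives $\operatorname{tr}A_1\ge\kappa\dim(B^T\mathcal V)$, which contradicts $\kappa>\kappa_*$.

A solution of (18) has $Q\succ0$. Scale it so that $R\succeq I$ and $\hat AQ+Q\hat A^T-2BRB^T+BB^T\prec0$. It then satisfies (13) for all sufficiently small $b\delta$. □

The gain has size of order $1/a$, so the relative uncertainty is of order $a\delta$. On fixed graphs it suffices that $a\delta$, rather than $b\delta$, be small.

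**Theorem 2.** Let $0<\vartheta<2/\kappa_*$. There are positive constants $\delta_0,r_0,k$, depending only on $A,B,\zeta,\vartheta$, with the following property. If $b/a\ge r_0$ and $a\delta\le\delta_0$, then some design (7), (8) with $a\|K\|\le k$ gives consensus at rate $\zeta$ on every fixed graph satisfying Assumption 2. Its inter-event times are at least $\vartheta a/b$. The overshoot may depend on the graph.

*Proof.* Rescaling $L$, $K$ and $\Delta_i$, we may assume $a=1$. Choose $\kappa>\kappa_*$ and $\varepsilon\in(0,1)$ with
$$\vartheta\kappa(1+\varepsilon)\Big(\frac1{1-\varepsilon}+5\varepsilon\Big)\le2.$$
Take a solution of (18) with $R\succeq I$, and set

$$P=Q^{-1},\qquad c=1+\varepsilon,\qquad\phi=\frac{1-\varepsilon}{b},\qquad d=\frac1{\varepsilon b},\qquad\omega=\varepsilon b,\qquad\nu=\frac{\gamma}{b}.$$

The constant $\gamma>0$ is chosen below. The gain does not depend on $b$.

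For a mode $\lambda\in[1,b]$ put $\mu=1/\lambda$, $s=\lambda/b$, $v=CX$, $z=bCe$ and $y=\lambda Cx=v-sz$. Define

$$H=\frac{(z-(1-\varepsilon)v)^T(z+v/\varepsilon)}{1-\varepsilon+1/\varepsilon},\qquad G=2(\mu\|y\|^2-cy^Tv).$$

Then $b\,g=H+\gamma(4b^2\|e\|^2-\|X\|^2)$, and

$$2\lambda x^TP\big(\hat Ax+B(KX+w)\big)\le G+2\|y\|\|w\|.\tag{19}$$

The forms $G$ and $H$ act on $(v,z)$ coordinatewise, so it is enough to compare them for scalar $v,z$. Regard $(\mu,s)$ as a free parameter in $[0,1]^2$, and first let $\mu s=0$.

If $H\le0$ and $(v,z)\ne0$, then $v\ne0$ and $z/v\le1-\varepsilon$. For $\mu=0$ we get $G=-2cv^2(1-sz/v)<0$. For $s=0$ we get $G=2(\mu-c)v^2<0$. The strict S-lemma [16] gives $p>0$ such that $pG-H$ is negative definite.

Negative definiteness persists under small changes of $(\mu,s)$, and the set $\{\mu s=0\}$ is compact. So there are constants $\bar p,c_1>0$ such that each $(\mu,s)$ in a neighbourhood of that set admits $p\in(0,\bar p]$ with
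$$pG\le H-2c_1\|y\|^2.$$
The actual modes have $\mu s=1/b$, so all of them lie in this neighbourhood when $b$ is large.

Next let $P_0=P-PB(B^TPB)^\dagger B^TP$. Then $P_0\succeq0$ and $P_0B=0$. For nonzero $x\in\ker C$ we have $P_0x=Px$, and (18) gives $x^TP_0\hat Ax<0$. By Finsler's lemma [16], there are $c_2,\gamma>0$ with
$$2c_2x^TP_0\hat Ax\le c_1\|Cx\|^2-4\gamma\|x\|^2\qquad\text{for all }x.$$
Decrease $\gamma$ until $4\gamma I\preceq\varepsilon\kappa P$.

Take $P_\lambda=p\lambda P+c_2\lambda^2P_0$ and $\sigma_2=\bar p^2/c_1$. Use (19) and $2p\|y\|\|w\|\le c_1\|y\|^2+\sigma_2\|w\|^2$. The left side of (12) is then at most

$$H+\sigma_2\|w\|^2-4\gamma\lambda^2\|x\|^2\le b\,g+\sigma_2\|w\|^2-\gamma\|X\|^2.$$

Put $\delta_0^2=\gamma\min\{1/\sigma_2,4\varepsilon\}$. For $\delta\le\delta_0$ and large $b$, both (12) and the hypotheses of Lemma 1 hold. Finally, (10) gives $\tau\ge\vartheta/b$. □

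Algorithm 1 collects the steps of Theorem 1.

---

**Algorithm 1. Co-design with a Guaranteed Inter-event Time.**

**I. Parameter Design**

D1. Agree on $\zeta$, $\delta$, $a$ and $b$. The number of agents is not needed.

D2. Minimize $\kappa$ by bisection. For fixed $\kappa$, the constraints (13) are LMIs.

D3. Compute $K$ and $g$ from (7) and (14).

**II. Execution**

E1. Every agent broadcasts at time $0$.

E2. Every agent applies (3) and broadcasts according to (8).

---

**Remark 1.** The largest block in (13) involving $Q$ has order $2n$, against $9n$ in [1]. The second, sixth and ninth block rows of [1, Eq. (13)] force a threshold of order at most $1/(\lambda_N\sqrt N)$. The proof in [1] also identifies a negative definite matrix with $PBK$, which requires $\operatorname{rank}B=n$. Theorem 1 has neither restriction.

**Remark 2.** For $\delta>0$, the gain of Theorem 1 also serves the original rule (4). Maximizing the first term of $g$ over $CX$ shows that $g\le0$ whenever $\|e\|\le\phi_0\|X\|$, where
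$$\phi_0^{-2}=4b^2+\frac{(1/\phi+1/d)\|C\|^2}{4\nu}.$$
So (4), with this threshold independent of $N$, gives (6) as long as its execution exists. The bound (15) is claimed only for (8).

### C. Limits on the Inter-event Time

In this subsection $\Delta_i=0$. Suppose first that all agents broadcast at the multiples of a period $h$, and that $L$ is constant during each period. Over one period, the component of $e^{\zeta t}\xi$ with Laplacian eigenvalue $\lambda$ is multiplied by

$$F_\lambda=e^{\hat Ah}(I+\lambda S),\qquad S=\int_0^he^{-\hat As}BKe^{\hat As}\,ds.\tag{20}$$

Call $(K,h)$ *admissible* if this periodic scheme gives (6) for every $N$ and every $L(t)$ satisfying Assumption 2. The overshoot may depend on both. Let $h_*(a,b)$ be the supremum of $h$ over all admissible pairs, with no bound on $K$.

The next lemma shows that large networks force a quadratic Lyapunov function to exist.

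**Lemma 3.** Let $(K,h)$ be admissible and $\rho>1$. There are $a',b'$ arbitrarily close to $a,b$, and $P\succ0$, such that $F_\lambda^TPF_\lambda\prec\rho^2P$ for $\lambda\in\{a',b'\}$.

*Proof.* Fix an integer $p\ge1$. By [17], there are finitely many unit vectors $q_1,\dots,q_N\in\mathbb R^{2n}$ over which every polynomial of degree at most $p+1$ has the same average as over the unit sphere.

For an orthogonal projection $J$ on $\mathbb R^{2n}$, let $W_{ij}$ be proportional to $(1+q_i^T(2J-I)q_j)^p$. The matrix $W$ is symmetric and nonnegative. By the averaging property and rotational symmetry, it can be normalized so that

$$\sum_jW_{ij}=1,\qquad\sum_jW_{ij}q_j=\theta_p(2J-I)q_i.$$

Here $\theta_p$ is the mean of one coordinate $t$ on the sphere under the density proportional to $(1+t)^p$. It does not depend on $J$, and $\theta_p\to1$ as $p\to\infty$.

The Laplacian $L_J=a\Pi_N+\frac{b-a}{2}(I-W)$ satisfies Assumption 2. It maps a state $x_i=Zq_i$, where $Z\in\mathbb R^{n\times2n}$, to $(a'ZJ+b'Z(I-J))q_i$. Here
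$$a'=a+\tfrac{b-a}{2}(1-\theta_p),\qquad b'=b-\tfrac{b-a}{2}(1-\theta_p).$$
Thus one period on $L_J$ changes the weighted state by

$$Z\mapsto Z_+=F_{a'}ZJ+F_{b'}Z(I-J).$$

Suppose that $P$ does not exist. Separation gives $\Sigma_1,\Sigma_2\succeq0$ with $\Sigma=\Sigma_1+\Sigma_2\ne0$ and
$$F_{a'}\Sigma_1F_{a'}^T+F_{b'}\Sigma_2F_{b'}^T\succeq\rho^2\Sigma.$$

Assume $ZZ^T\succeq\alpha\Sigma$ with $\alpha>0$. Split $ZZ^T=\Sigma_1'+\Sigma_2'$ with $\Sigma_j'\succeq\alpha\Sigma_j$. Then $Z=[(\Sigma_1')^{1/2},(\Sigma_2')^{1/2}]\,O$ for an orthogonal $O$. The choice $J=O^T\operatorname{diag}(I_n,0)O$ gives

$$Z_+Z_+^T=F_{a'}\Sigma_1'F_{a'}^T+F_{b'}\Sigma_2'F_{b'}^T\succeq\rho^2\alpha\Sigma.$$

Start from $ZZ^T=\Sigma$ and repeat this step. Since $\sum_iq_i=0$ and $\sum_i\|Zq_i\|^2=\frac N{2n}\operatorname{tr}ZZ^T$, the signal $e^{\zeta t}\xi$ is unbounded. This contradicts admissibility. □

**Theorem 3.** Consider the control law (3).

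(i) For every controllable pair $(A,B)$ with $\kappa_*>0$,

$$\lim_{b/a\to\infty}\ \frac ba\,h_*(a,b)=\frac2{\kappa_*}.\tag{21}$$

For (ii) and (iii), assume $\operatorname{tr}\hat A>0$. Fix $k>0$ and $\vartheta>2\operatorname{rank}B/\operatorname{tr}\hat A$, and consider gains with $a\|K\|\le k$.

(ii) If $b/a$ is large enough, no such gain gives rate $\zeta$ with period $\vartheta a/b$ on any fixed graph with $\lambda_2=a$ and $\lambda_N=b$.

(iii) For every $\eta$ there are $N$ and $\bar h>0$ such that the following holds for all large $b/a$ and every such gain. On one of the fixed graphs $L=a\Pi_N$ and $L=b\Pi_N$, there is an initial state from which every schedule with gaps in $[\vartheta a/b,\bar h]$ violates (6).

*Proof.* (i) Take $\delta=0$ in Theorem 1. By Lemma 1, the period (15) is admissible for every $\kappa>\kappa_*$. This proves the lower bound in (21).

For the upper bound, take any sequence of admissible pairs with $\varepsilon=a/b\to0$. Apply Lemma 3 with $\rho=1+\varepsilon^2$ and $a'/b'=\varepsilon(1+o(1))$, and rename $a',b'$ as $a,b$. For each member of the sequence, change coordinates so that $P=I$. This preserves $\kappa_*$ and the eigenvalues of $\hat A$, and gives $\|F_a\|,\|F_b\|\le\rho$.

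Let $F=e^{\hat Ah}$. From (20), $F=(bF_a-aF_b)/(b-a)$ and $FS=(F_b-F_a)/(b-a)$. Therefore

$$\|F\|\le1+o(1),\qquad b\|FS\|\le2+o(1).$$

Since $\hat A$ has an eigenvalue with positive real part, the first bound forces $h\to0$. Hence $\operatorname{tr}F\to n$, and
$$\operatorname{tr}\big((F-I)^T(F-I)\big)\le n\|F\|^2-2\operatorname{tr}F+n\le o(1).$$
So $F\to I$. The eigenvalues of $\hat Ah$ tend to zero, so $\hat Ah$ is eventually the principal logarithm of $F$. Thus $\|\hat Ah\|\to0$ in the new coordinates.

It follows that $\|S-hBK\|=o(1)\,h\|BK\|$, and then

$$bh\|BK\|\le2+o(1),\qquad\|aS-ahBK\|=o(\varepsilon).\tag{22}$$

Let the columns of $E$ be an orthonormal basis of a maximizing subspace in (5). Write $E^T\hat A=A_1E^T$ and $r=\operatorname{rank}E^TB$, so that $\operatorname{tr}A_1=r\kappa_*$. The matrix
$$E^TF_aE=e^{A_1h}(I+aE^TSE)$$
has norm at most $\rho$. Taking the logarithm of its determinant and using (22) gives

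$$hr\kappa_*\le-ah\operatorname{tr}(E^TBKE)+o(\varepsilon).$$

The matrix $E^TBKE$ has rank at most $r$, so its trace has modulus at most $r\|BK\|$. Hence $h\kappa_*\le(2+o(1))\varepsilon$, as required.

For the remaining parts normalize $a=1$. We will use the following observation. If $\operatorname{tr}(\hat A+BK_0)\le0$, then $BK_0$ has an eigenvalue $z$ with

$$\operatorname{Re}z\le-\frac{\operatorname{tr}\hat A}{\operatorname{rank}B}<-\frac2\vartheta,\tag{23}$$

because it has at most $\operatorname{rank}B$ nonzero eigenvalues.

(ii) Otherwise there is a sequence with $b\to\infty$, $h=\vartheta/b$ and $K\to K_0$, along which $F_1$ and $F_b$ have spectral radius at most one. Since $\ln\det F_1=h\operatorname{tr}(\hat A+BK_0)+o(h)$, (23) applies. But $F_b\to I+\vartheta BK_0$, which has the eigenvalue $1+\vartheta z$ outside the closed unit disc. This is a contradiction.

(iii) Otherwise there is a sequence with $b,N\to\infty$, $\bar h\to0$ and $K\to K_0$, along which every initial state on both graphs has a schedule satisfying (6).

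On $L=\lambda\Pi_N$, with $\lambda\in\{1,b\}$, start from a unit vector $x_1(0)=x_0$ and $x_i(0)=0$ for $i>1$. In the time $s=\lambda t$,

$$\frac{dx_i}{ds}=\frac A\lambda x_i+BK\Big(\hat x_i-\frac1N\sum_j\hat x_j\Big).$$

On bounded $s$-intervals, Gronwall's inequality bounds $\sum_i\sup_{s'\le s}\|x_i(s')\|$ uniformly in $N$, $b$ and the schedule. The network averages of $x_i$ and $\hat x_i$ are therefore $O(1/N)$. In particular, (6) gives $\|x_1\|\le\eta e^{-\zeta t}+o(1)$ on these intervals.

For $\lambda=1$ the gaps tend to zero, so $x_1(t)\to e^{(A+BK_0)t}x_0$. As $x_0$ is arbitrary, $e^{(\hat A+BK_0)t}$ is bounded, and (23) applies. Let $\ell$ be a unit left eigenvector of $BK_0$ for $z$, and choose $x_0$ with $\ell x_0\ne0$.

For $\lambda=b$, let $s_j$ be the broadcast times of agent 1. On bounded intervals,
$$\ell x_1(s)=\big(1+(s-s_j)z\big)\,\ell x_1(s_j)+o(1),\qquad s_j\le s\le s_{j+1}.$$
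All gaps are at least $\vartheta$, so only boundedly many errors accumulate. Up to these errors, each completed gap multiplies $|\ell x_1|$ by at least $q=\vartheta|\operatorname{Re}z|-1>1$.

Choose an integer $j_0$ and a length $\sigma\ge\vartheta$ such that both $q^{j_0}$ and $\sigma|\operatorname{Re}z|-1$ exceed $(\eta+1)/|\ell x_0|$. On $[0,j_0\sigma]$, agent 1 either completes $j_0$ gaps or stays silent for a length $\sigma$ after a broadcast. In both cases $\|x_1\|$ reaches $\eta+1-o(1)$, a contradiction. □

**Remark 3.** The fixed-graph limits (ii) and (iii) equal the attained constant $2/\kappa_*$ whenever $\kappa_*=\operatorname{tr}\hat A/\operatorname{rank}B$. This includes all single-input agents whose eigenvalues have real part at least $-\zeta$, such as integrator chains and oscillators.

Part (iii) covers every transmission rule with the stated gaps, even a centralized or non-causal one. The design of Theorem 1 belongs to the class compared there. For small $b\delta$ one pair $(Q,R)$ serves all $N$ and $b/a$, so $a\|K\|$ and $\eta$ stay bounded. A forced broadcast after a silence of length $\bar h\ge\tau$ is an allowed early broadcast.

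## IV. Numerical Example

We use the six-agent example of [1], where
$$A=\begin{bmatrix}0&1\\0&-0.5\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\zeta=0.4,\qquad a=3-\sqrt5,\qquad b=3+\sqrt5.$$
We allow $\delta=0.002$ for each agent. In [1] this number bounds the stacked uncertainty, which corresponds to $0.002/\sqrt6$ per agent.

Here $\kappa_*=0.4$. Take

$$P=\frac1{11}\bar P,\qquad\bar P=\begin{bmatrix}0.294&0.49\\0.49&0.9\end{bmatrix},\qquad R=6,\qquad\kappa=\frac{27}{55}.$$

Direct calculation gives
$$\hat A^T\bar P+\bar P\hat A-\bar PBB^T\bar P=-\operatorname{diag}(0.0049,\,0.01),$$
and $11\cdot4b^2\delta^2<0.0049$. So (16) holds. The other constraints follow from $RB^TPB=\kappa$ and $\lambda_{\min}(\bar P)>0.02$.

| | Design in [1] | Theorem 1 |
|---|---|---|
| Gain | $-[0.545,\ 0.445]$ | $-[0.484,\ 0.888]$ |
| Time between events | $0.030$ s (simulated average) | at least $0.269$ s (guaranteed) |
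| Events per agent per second | $32.86$ (simulated average) | at most $3.71$ in the long run |

At the cost of a gain about 1.44 times larger in norm, the worst-case event rate is more than eight times smaller than the average reported in [1]. The guarantee holds for every network size and every time-varying graph with the same spectral bounds.

## V. Conclusion

For controllable linear agents on undirected graphs with known spectral bounds, a static gain and a triggering rule can always be co-designed for a prescribed rate and uncertainty level, with an explicit inter-event time. For small uncertainty and large $b/a$, this time is asymptotic to $2a/(b\kappa_*)$. No static gain achieves a better constant by periodic sampling on time-varying graphs.

The optimality statements are asymptotic and concern only the control law (3). We have not determined the exact optimum for finite $b/a$, for large uncertainty, or for fixed graphs when $\kappa_*>\operatorname{tr}\hat A/\operatorname{rank}B$.
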